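# The sharp recovery threshold of the exact relaxation of matrix rank minimization with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrix completion with the $\ell_1$ loss and the capped-$\ell_1$ relaxation of the rank, the model on which Zhang and Yang (arXiv:2204.07303) test their inertial smoothing algorithm. Their theory produces lifted stationary points, and we determine when the true matrix is one of them. Let an $m\times n$ matrix of rank $r$ with Gaussian factors be sampled at random, with a fraction $c$ of outliers of random sign. Let $\theta$ be the limiting ratio of $r(m+n-r)$ to the sample size. There is an explicit threshold $\theta_*(c)$, given by the Donoho–Tanner curve. Below it, with high probability, the true matrix is a sharp local minimizer for outliers of any size, and it is the unique global minimizer for small outliers and suitable parameters. Above it, the true matrix is not a lifted stationary point, and no penalty on the singular values makes it a local minimizer. For square matrices this covers all ranks $\log n\ll r\le(1/2-\varepsilon)n$. The main tool is a universality theorem for deterministic projections under an averaged delocalization condition.

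## 1 Introduction

Robust matrix completion asks for a low-rank matrix $M\in\mathbb R^{m\times n}$, $m\ge n$, given values $Y_{ij}$, $(i,j)\in\Omega$, some of which are wrong. A natural model is

$$\min_X\ \mathcal F_0(X):=f(X)+\lambda\operatorname{rank}(X),\qquad f(X):=\|P_\Omega(X-Y)\|_1. \tag{1}$$

Following the vector theory of Bian and Chen [3], Yu and Zhang [30] introduced the continuous relaxation

$$\min_X\ \mathcal F(X):=f(X)+\lambda\sum_{i=1}^n\min\{1,\sigma_i(X)/v\}, \tag{2}$$

which has the same global minimizers when $v$ is small. Zhang and Yang [31] designed an inertial smoothing proximal gradient algorithm (GIMSPG) for finding its lifted stationary points. They tested it on products of Gaussian factors with random sampling and symmetric outliers. These works leave open the question behind the experiments: how many observations does the model need in order to have $M$ as a solution?

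The recovery results known to us give sufficient conditions. For the nuclear norm, order $nr\log^2n$ entries of an incoherent square matrix suffice under a constant fraction of random outliers [17]; see also [7, 9]. Without outliers, Yan et al. [29] recently obtained order $nr\log n$. Nonconvex algorithms are analyzed in [10, 27]. Closest to our question, Gong, Lai and Ma [15] give conditions under which the true factors are sharp local minimizers of the $\ell_1$ loss in robust PCA. Unique completability from clean data is known from order $r+\log m$ entries per row [23]. For the related problem of rigidity of random graphs in growing dimension, Peled and Peleg [22] found the exact constant when the edge probability is $o(n^{-1/2})$.

In this paper we find the exact threshold for (1) and (2). Let $c\in(0,1)$ be the outlier probability and let $Z$ be standard normal. Define $\tau>0$ and $\theta_*$ by

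$$c\,\tau=(1-c)\,\mathbb E(|Z|-\tau)_+,\qquad \theta_*(c):=(1-c)\,\mathbb P(|Z|\le\tau). \tag{3}$$

We show that the transition occurs at

$$|\Omega|=(1+o(1))\,\frac{r(m+n-r)}{\theta_*(c)} .$$

With more observations, $M$ is a sharp local minimizer (Theorem 3), and it is the unique global minimizer if the outliers are small (Theorem 4). With fewer, the loss can be decreased near $M$ without changing any singular value (Theorem 2). Thus the capped-$\ell_1$ penalty has the best threshold among all spectral penalties, including the nuclear norm, the Schatten quasi-norms, SCAD and MCP.

The number $1-\theta_*(c)$ is the Donoho–Tanner threshold for sparse recovery from Gaussian measurements [13, 1]. It is universal over designs with independent entries [2], and it has been observed numerically for many deterministic designs [21]. The universality theorems for message passing with structured matrices in [14, 28] require off-diagonal entries of size $N^{-1/2+o(1)}$ in dimension $N$. Our design is the sampled tangent space of the rank-$r$ manifold, which violates this condition. Even for $m=n$, full observation and $r$ proportional to $n$, its projection has entries of order $N^{-1/4}$.

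We therefore prove a universality theorem that needs no rate of decay (Theorem 1). It yields only an approximate optimality certificate. We make the certificate exact by a symmetrization argument and a separate treatment of directions concentrated on a few rows and columns.

Section 2 states the assumptions and tools. Section 3 establishes the threshold, Section 4 evaluates it, and Section 5 concludes. The Appendix proves the limit theorem behind Theorem 1.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_q$ for the entrywise $\ell_q$ norm. The vector $P_\Omega X\in\mathbb R^\Omega$ lists the entries of $X$ in $\Omega$, and $U_F$ is the submatrix of $U$ with rows in $F$. Scalar functions act on vectors coordinatewise. The letter $C$ denotes constants independent of the dimensions, and "w.h.p." means with probability tending to one.

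## 2 Preliminaries

**Definition 1** (Lifted stationary point [30]). A matrix $X$ is a lifted stationary point of (2) if it has a singular value decomposition $X=\sum_{i=1}^n\sigma_i\bar u_i\bar v_i^T$ such that $-\lambda\sum_i\zeta_i\bar u_i\bar v_i^T\in\partial f(X)$. Here $|\zeta_i|\le1/v$ if $\sigma_i=0$, $\zeta_i=1/v$ if $0<\sigma_i<v$, $\zeta_i\in\{0,1/v\}$ if $\sigma_i=v$, and $\zeta_i=0$ if $\sigma_i>v$.

The following assumptions hold throughout.

**Assumption 1.** $M=U\Sigma V^T$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ are independent, uniformly distributed matrices with orthonormal columns, and $\Sigma\in\mathbb R^{r\times r}$ is invertible. This includes the *Gaussian model* $M=M_LM_R^T$, whose factors are independent standard Gaussian matrices.

**Assumption 2.** Each position belongs to $\Omega$ independently with probability $p$. The signs $\omega_e=\operatorname{sign}(M_e-Y_e)$, $e\in\Omega$, are independent. They equal $0$ with probability $1-c$ and $\pm1$ with probability $c/2$ each, for a fixed $c\in(0,1)$. The pair $(\Omega,\omega)$ is independent of $(U,\Sigma,V)$. The sizes of the outliers are arbitrary.

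**Assumption 3.** As $n\to\infty$, we have $pn/\log m\to\infty$ and $D/(pmn)\to\theta\in[0,\infty]$, where $D:=r(m+n-r)$.

The tangent space at $M$ to the rank-$r$ matrices is
$$T=\{BV^T+UA^T:\ B\in\mathbb R^{m\times r},\ A\in\mathbb R^{n\times r}\},\qquad \dim T=D .$$
Put $\ell(x,0)=|x|$, $\ell(x,\pm1)=\pm x$ and
$$\mathcal G(H):=\sum_{e\in\Omega}\ell(H_e,\omega_e).$$
Then $f(M+H)\ge f(M)+\mathcal G(H)$ for all $H$, with equality for small $H$.

Let $\hat X$ be obtained from $X$ by setting the singular values below $v$ to zero. Since $f$ is $\sqrt{|\Omega|}$-Lipschitz,

$$\mathcal F(X)\ge\mathcal F_0(\hat X)+\big(\lambda/v-\sqrt{|\Omega|}\big)\|X-\hat X\|. \tag{4}$$

**Lemma 1.** *Let $0<v<\sigma_r(M)$.*

*(i) If $\mathcal G>0$ on $T\setminus\{0\}$ and $v<\lambda/\sqrt{|\Omega|}$, then $M$ is a sharp local minimizer of (2). That is, $\mathcal F(X)\ge\mathcal F(M)+a\|X-M\|$ near $M$ for some $a>0$.*

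*(ii) If $\mathcal G(H)<0$ for some $H\in T$, then $M$ is neither a lifted stationary point of (2) nor a local minimizer of (1).*

*Proof.* (i) Near $M$, the matrix $\hat X$ has rank $r$, so $\hat X-M$ is within $O(\|\hat X-M\|^2)$ of $T$. Hence $f(\hat X)-f(M)\ge\mathcal G(\hat X-M)\ge a'\|\hat X-M\|$ for some $a'>0$. Now use (4).

(ii) Lifted stationarity gives $W\in\partial f(M)\cap T^\perp$, whence $\mathcal G(H)\ge\langle W,H\rangle=0$. Also, $f$ decreases along any curve of rank-$r$ matrices leaving $M$ with velocity $H$. ∎

For a function $\psi(z,\omega)$, a prime denotes the derivative in $z$. Expectations refer to $(Z,\omega)$, where $\omega$ is an independent sign distributed as in Assumption 2. Define
$$\psi_*(z,0)=\max\{-\tau,\min\{z,\tau\}\},\qquad\psi_*(z,\pm1)=\pm\tau,\qquad\chi_*(z,\omega)=z-\psi_*(z,\omega).$$

**Lemma 2.** *We have $\theta_*(c)\to1$ as $c\to0$, and*
$$\mathbb E\psi_*'=\mathbb E\psi_*'^2=\mathbb E\psi_*^2=\theta_*,\qquad \mathbb E\chi_*'=\mathbb E\chi_*'^2=\mathbb E\chi_*^2=1-\theta_*,\qquad\mathbb E\ell(\chi_*,\omega)=0 .$$

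*Proof.* By (3), $\tau\to\infty$ as $c\to0$. The derivatives take only the values $0$ and $1$, which gives their moments. Again by (3),
$$\mathbb E\psi_*\chi_*=\tau\,\mathbb E\ell(\chi_*,\omega)=\tau\big[(1-c)\mathbb E(|Z|-\tau)_+-c\tau\big]=0 .$$
Thus $\mathbb E\psi_*^2=\mathbb EZ\psi_*=\mathbb E\psi_*'$, and likewise for $\chi_*$. ∎

We also use the following known results.

**Lemma 3.**

*(a) [12] For a standard Gaussian $G\in\mathbb R^{a\times b}$, with probability at least $1-2e^{-t^2/2}$, every unit vector $x$ satisfies $\big|\|Gx\|-\sqrt a\big|\le\sqrt b+t$.*

*(b) [19] If $r<n$, a $K$-Lipschitz function of $(U,V)$ deviates from its mean by more than $t$ with probability at most $2\exp(-nt^2/(CK^2))$.*

*(c) (Gordon's inequality; see [25].) Let $G\in\mathbb R^{a\times b}$, $h\in\mathbb R^a$ and $g\in\mathbb R^b$ be independent standard Gaussians, and let $\mathcal K\subset\mathbb R^a$ be compact. Then*
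$$\mathbb P\Big(\min_{\|x\|=1}\max_{w\in\mathcal K}w^TGx<t\Big)\le2\,\mathbb P\Big(\max_{w\in\mathcal K}\big(h^Tw-\|w\|\|g\|\big)\le t\Big).$$

*(d) [20] For independent uniform signs $\epsilon_e$ and a bounded function $q$ on a bounded set,*
$$\mathbb E\sup_x\Big\{q(x)+\sum_e\epsilon_e|x_e|\Big\}\le\mathbb E\sup_x\Big\{q(x)+\sum_e\epsilon_ex_e\Big\}.$$

*(e) [24, 8] Let $X,X'$ be Lipschitz functions of a standard Gaussian vector $G$. Then $\mathbb E|X-\mathbb EX|^q\le C\,\mathbb E\|\nabla X\|^q$ for $q=2,4$. Moreover,*
$$\operatorname{Cov}(X,X')=\int_0^1\mathbb E\langle\nabla X(G^s),\nabla X'(G)\rangle\,ds,\qquad G^s=sG+\sqrt{1-s^2}\,G',$$
*where $G'$ is an independent copy of $G$.*

## 3 The recovery threshold and its analysis

We begin with a statement about general subspaces.

**Definition 2.** A sequence of orthogonal projections $\Pi$ on $\mathbb R^N$, $N\to\infty$, is *$\theta$-diffuse* if $\|\Pi-\theta I\|_4^4=o(N)$.

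**Theorem 1.** *Let $\Pi$ be deterministic and $\theta$-diffuse, with $0<\theta<1$. Let $\omega_1,\dots,\omega_N$ be independent signs as in Assumption 2. Suppose that $\psi$ is Lipschitz in $z$, that $\psi(-z,-\omega)=-\psi(z,\omega)$, that $\psi(z,\omega)-\psi(z,0)$ is bounded, and that*

$$(\mathbb E\psi')^2>\theta\max\{\mathbb E\psi^2,\mathbb E\psi'^2\}. \tag{5}$$

*Then for every $\varepsilon>0$ there are random vectors $z\in\mathbb R^N$ and $w\in\ker\Pi$ such that $\|w-\psi(z,\omega)\|^2\le\varepsilon N$ w.h.p., and*
$$\frac1N\sum_e\ell\big(\psi(z_e,\omega_e),\omega_e\big)\to\mathbb E\ell(\psi,\omega)\quad\text{in probability}.$$

The construction uses the divergence-free message passing iteration of [18, 6] and the convergence argument of [5]. The new ingredient is its limit law for all diffuse projections, Lemma 7 in the Appendix.

*Proof.* Write $\omega=\varsigma(g_1)$, with $g_1$ standard normal and $\varsigma$ an odd step function. Convolve $\psi(z,\varsigma(g_1))$ with a narrow even mollifier. The result $\tilde\psi(z,g_1)$ is odd and smooth, with bounded first and second derivatives. We may arrange that $\mathbb E(\tilde\psi-\psi)^2<\varepsilon/4$ and that $\tilde\psi$ satisfies (5).

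Set $u=\theta\,\mathbb E\tilde\psi^2/(\mathbb E\tilde\psi')^2\in(0,1)$. For $g=(g_1,g_2)$, define
$$h(y,g)=\tilde\psi\big(\sqrt u\,y+\sqrt{1-u}\,g_2,\ g_1\big),\qquad a=\mathbb E\partial_yh,\qquad F(y,g)=\sqrt{\tfrac{\theta}{1-\theta}}\,\Big(y-\frac{h(y,g)}a\Big),$$
with expectations under the standard Gaussian law on $\mathbb R^3$. Then $a^2=\theta\,\mathbb Eh^2>\theta\,\mathbb E(\partial_yh)^2$. Consequently,
$$\mathbb EF^2=1,\qquad\mathbb E\partial_yF=0,\qquad\varrho:=\mathbb E(\partial_yF)^2<1 .$$

The matrix $\Psi=(\Pi-\theta I)/\sqrt{\theta(1-\theta)}$ satisfies $\Psi^2=I+b\Psi$ for a constant $b$. Take a standard Gaussian $(y^0,g)\in\mathbb R^{N\times3}$ with $\omega=\varsigma(g_1)$, and iterate $y^{t+1}=\Psi F(y^t,g)$. Let $\bar y^t$ and $\bar g$ be the Gaussian limits in Lemma 7. Expanding $F$ in Hermite polynomials in $y$, and using $1-q^k\le k(1-q)$ for $|q|\le1$, gives
$$\mathbb E(\bar y^{t+2}-\bar y^{t+1})^2=\mathbb E\big(F(\bar y^{t+1},\bar g)-F(\bar y^t,\bar g)\big)^2\le\varrho\,\mathbb E(\bar y^{t+1}-\bar y^t)^2 .$$

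Fix $t$ with $a^2\,\mathbb E(\bar y^{t+1}-\bar y^t)^2<\varepsilon/4$. Since $\Pi\Psi=\sqrt{(1-\theta)/\theta}\;\Pi$, the vector
$$w=h(y^t,g)+a(y^{t+1}-y^t)$$
lies in $\ker\Pi$. With $z=\sqrt u\,y^t+\sqrt{1-u}\,g_2$, both assertions follow from Lemma 7. ∎

By conditioning and passing to subsequences, Theorem 1 also applies to projections that are independent of the signs and diffuse in probability. The sampled tangent space is of this kind.

**Lemma 4.** *If $0<\theta<1$, the projection $\Pi$ of $\mathbb R^\Omega$ onto $P_\Omega T$ satisfies $\mathbb E\|\Pi-\theta I\|_4^4=o(pmn)$.*

*Proof.* Let $\mathcal T(B,A)=BV^T+UA^T$. The nonzero eigenvalues of $\mathcal T^*\mathcal T$ are $1$ and $2$. For each position $e$, let the vector $\alpha_e$ represent the functional $p^{-1/2}\mathcal T(B,A)_e$. Since $mr\le D$, we have $r\le pn$ for large $n$. By Lemma 3(b), $\max_e\|\alpha_e\|\le C$ w.h.p. and $\mathbb E\|\alpha_e\|^4\le C$.

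Let $\mathcal A$ have rows $\alpha_e^T$, $e\in\Omega$. Fix $\nu\in(0,1)$ and put
$$R=(\mathcal A^T\mathcal A+\nu I)^{-1},\qquad\Pi^\nu=\mathcal AR\mathcal A^T=I-\nu(\mathcal A\mathcal A^T+\nu I)^{-1}.$$

*Off-diagonal entries.* Differentiation gives $\|d\Pi^\nu\|_{\rm op}\le\nu^{-1/2}\|d\mathcal A\|_{\rm op}$. So for fixed $\Omega$, each entry of $\Pi^\nu$ is a $\sqrt{2/(p\nu)}$-Lipschitz function of $(U,V)$. Changing the sign of row $i$ of $U$ conjugates $\Pi^\nu$ by the sign change of the positions in row $i$. The same holds for $V$ and the columns. Hence every off-diagonal entry has mean zero. By Lemma 3(b), uniformly in $\Omega$,

$$\mathbb E\Big[\max_{e\ne k}(\Pi^\nu_{ek})^2\,\Big|\,\Omega\Big]\le\frac{C\log m}{\nu pn}\to0. \tag{6}$$

*Diagonal entries.* Let $\pi_e$ be the $(e,e)$ entry of $\Pi^\nu$ for the sample $\Omega\cup\{e\}$. It is independent of whether $e\in\Omega$, and its law does not depend on $e$. Its variance given $\Omega$ tends to zero by Lemma 3(b).

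By the Sherman–Morrison formula, deleting another position $k$ from the sample changes $\pi_e$ by
$$\frac{(\Pi^\nu_{ek})^2}{1-\Pi^\nu_{kk}}\le\Big(1+\frac{\|\alpha_k\|^2}\nu\Big)(\Pi^\nu_{ek})^2 .$$
Since $\sum_k(\Pi^\nu_{ek})^2\le1$, the Efron–Stein inequality and (6) show that $\mathbb E\operatorname{Var}(\pi_e\mid U,V)\to0$. Therefore $\operatorname{Var}\pi_e\to0$.

*The trace.* We have $pmn\,\mathbb E\pi_e=\mathbb E\operatorname{tr}\Pi^\nu\le D$, so $\pi_e\le\theta+o(1)$ in probability. The quantity $x_e=\pi_e/(1-\pi_e)$ equals $\alpha_e^TR\alpha_e$ computed for the sample $\Omega\setminus\{e\}$. It is at most $\|\alpha_e\|^2/\nu$, so $\mathbb Ex_e\le\theta/(1-\theta)+o(1)$. Furthermore,
$$D-\operatorname{tr}\Pi^\nu=\nu\operatorname{tr}\big(R|_{(\ker\mathcal T)^\perp}\big)\le\nu\operatorname{tr}(R\,\mathcal T^*\mathcal T)\le\nu p\sum_{e}x_e,$$
where the sum runs over all $mn$ positions.

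It follows that $|\mathbb E\pi_e-\theta|\le C\nu+o(1)$, with $C$ independent of $\nu$. Since $0\preceq\Pi^\nu\preceq\Pi$, also
$$\mathbb E\|\Pi-\Pi^\nu\|^2\le\mathbb E(D-\operatorname{tr}\Pi^\nu)\le(C\nu+o(1))\,pmn .$$
Together these estimates give $\limsup\mathbb E\|\Pi-\theta I\|_4^4/(pmn)\le C\nu$. Let $\nu\to0$. ∎

We can now prove failure above the threshold.

**Theorem 2.** *Let $\theta>\theta_*(c)$. Then w.h.p., for all $\lambda>0$ and $v<\sigma_r(M)$, the matrix $M$ is neither a local minimizer of (1) nor a lifted stationary point of (2).*

*Suppose also that the nonzero singular values of $M$ are distinct, as they are in the Gaussian model. Then w.h.p. every neighborhood of $M$ contains a matrix with the same singular values and a smaller loss. In particular, $M$ is not a local minimizer of $f(X)+\mathcal R(\sigma(X))$ for any real function $\mathcal R$.*

*Proof.* Choose $\theta'$ with $\theta_*<\theta'<\min\{\theta,1\}$. Choose $r'\le r$ with $r'(m+n-r')/(pmn)\to\theta'$. Let $T'\subset T$ be the tangent space formed from the first $r'$ columns of $U$ and $V$.

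If the singular values are distinct, let $T_0=\{SM+MS':S,S'\text{ skew-symmetric}\}$. In singular vector coordinates, this is the subspace of $T$ on which the first $r$ diagonal entries vanish. Otherwise let $T_0=T$. In both cases $T'\cap T_0$ has codimension at most $r=o(pmn)$ in $T'$. By Lemma 4, the projection $\Pi_0$ onto $P_\Omega(T'\cap T_0)$ is $\theta'$-diffuse in probability.

By Lemma 2, for small $\eta>0$ the function $\chi=\chi_*-\eta\omega$ satisfies (5) with $1-\theta'$ in place of $\theta$. Moreover, $\mathbb E\ell(\chi,\omega)=-c\eta$. Apply Theorem 1 to $I-\Pi_0$ and $\chi$, with $\sqrt\varepsilon<c\eta$. It gives $H\in T'\cap T_0$ with
$$\mathcal G(H)\le\big(-c\eta+\sqrt\varepsilon+o(1)\big)|\Omega|<0\quad\text{w.h.p.}$$
The first assertion follows from Lemma 1. For the second, write $H=SM+MS'$. The matrices $X(t)=e^{tS}Me^{tS'}$ have the singular values of $M$, and $f(X(t))=f(M)+t\,\mathcal G(H)+O(t^2)$ as $t\downarrow0$. ∎

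For recovery we impose the rank condition

$$\limsup\,(r/m+r/n)<1. \tag{7}$$

Let $b_i$ and $a_j$ be the rows of $B$ and $A$, and define the norm
$$\Lambda(B,A)=\frac1m\sum_is_i+\frac1n\sum_jt_j,\qquad s_i=\frac{\|b_i\|}{\sqrt n},\quad t_j=\frac{\|a_j\|}{\sqrt m}.$$
By the Cauchy–Schwarz inequality,

$$\frac{\|BV^T+UA^T\|_1}{mn}\le\Lambda(B,A)\le\frac{\|B\|+\|A\|}{\sqrt{mn}}. \tag{8}$$

Write $\Omega_i$ and $\Omega^j$ for the observed indices in row $i$ and in column $j$.

**Lemma 5.** *Assume (7) and $0<\theta<\theta_*(c)$. There are constants $\gamma,\kappa_0>0$ and numbers $\rho_U,\rho_V$ with $\rho_U+\rho_V\le1-\gamma$ such that, for large $n$, the following hold with probability at least $1-m^{-10}$.*

*(i) $|\Omega|\le2pmn$, and $\|V_{\Omega_i}\|_{\rm op},\|U_{\Omega^j}\|_{\rm op}\le C\sqrt p$ for all $i,j$.*

*(ii) The indicator matrix of $\Omega$ is within $o(p\sqrt{mn})$ of $p\mathbf 1\mathbf 1^T$ in spectral norm.*

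*(iii) $\|U_F\|_{\rm op}^2\le\rho_U$ whenever $|F|\le2\gamma m$, and $\|V_F\|_{\rm op}^2\le\rho_V$ whenever $|F|\le2\gamma n$.*

*(iv) $\mathcal G(BV^T)+\mathcal G(UA^T)\ge\kappa_0\,pmn\,\Lambda(B,A)$ for all $B,A$.*

*Proof.* We treat $V$; the arguments for $U$ are the same. Realize $V=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. By (7) and Lemma 3(a), the singular values of $G$ lie in $[\sqrt n/C,3\sqrt n]$, except with probability $e^{-n/C}$. Part (i) follows from the Chernoff bound and Lemma 3(a) applied to each $G_{\Omega_i}$. For (ii), the matrix Bernstein inequality [26] gives the bound $C(\sqrt{pm\log m}+\log m)$.

For a fixed $F$, rotation invariance shows that $\|V_F\|_{\rm op}$ has the law of the norm of the first $r$ rows of a uniform $n\times|F|$ orthonormal frame. By Lemma 3(a), with probability at least $1-4e^{-t^2/2}$,
$$\|V_F\|_{\rm op}\le\frac{\sqrt r+\sqrt{|F|}+t}{\sqrt n-\sqrt{|F|}-t}.$$
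Take $t^2=8\gamma n\log(e/(2\gamma))$ and a union bound over $F$. For small $\gamma$, (7) gives (iii).

For (iv), fix a row $i$. Apply Lemma 3(c) to $G_{\Omega_i}$ and
$$\mathcal K=\{w\in[-1,1]^{\Omega_i}:\ w_j=\omega_{ij}\text{ whenever }\omega_{ij}\ne0\},$$
and test the right side with $w_j=\psi_*(h_j,\omega_{ij})/\tau$. By Lemma 2, $h^Tw$ and $\|w\|^2$ have means $pn\theta_*/\tau$ and $pn\theta_*/\tau^2$. Also $\mathbb E\|g\|^2=r\le(\theta+o(1))pn$. Since $\theta_*>\sqrt{\theta_*\theta}$, Bernstein's inequality gives
$$\sum_{j\in\Omega_i}\ell\big((Gx)_j,\omega_{ij}\big)\ge\frac{pn}C\|x\|\quad\text{for all }x,$$
except with probability $e^{-pn/C}$. Each $Vb_i$ equals $Gx$ for some $x$ with $\|x\|\ge s_i/3$. Take a union bound and sum over the rows. ∎

The next lemma gives growth in all tangent directions, up to a Frobenius error.

**Lemma 6.** *Assume (7) and $0<\theta<\theta_*(c)$. There are $\kappa_1>0$ and $\varepsilon_n\to0$ such that w.h.p.*
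$$\mathcal G(H)\ge\kappa_1p\|H\|_1-\varepsilon_n\,p\sqrt{mn}\,\|H\|\quad\text{for all }H\in T.$$

*Proof.* Let $\Omega_0=\{e\in\Omega:\omega_e=0\}$ and $\mathcal B=\{H\in T:\|H\|\le\sqrt{mn}\}$. By Lemma 2, for small $\eta>0$ condition (5) holds for
$$\psi(z,0)=(1-\eta)\psi_*(z,0)/\tau,\qquad\psi(z,\pm1)=\pm1 .$$
Take $z$ and $w\perp P_\Omega T$ from Theorem 1 and Lemma 4. For $H\in T$,
$$\mathcal G(H)-\eta\|P_{\Omega_0}H\|_1\ge\langle\psi(z,\omega),P_\Omega H\rangle=\langle\psi(z,\omega)-w,P_\Omega H\rangle .$$
Every $H\in T$ has a representation with $\|B\|^2+\|A\|^2=\|H\|^2$. Hence Lemma 5(i) gives $\|P_\Omega H\|\le C\sqrt p\,\|H\|$. Since $\varepsilon$ in Theorem 1 is arbitrary,

$$\mathbb E\sup_{H\in\mathcal B}\big\{\eta\|P_{\Omega_0}H\|_1-\mathcal G(H)\big\}=o(pmn). \tag{9}$$

Convergence in probability suffices here: the supremum is nonnegative, at most $Cpmn$ on the event of Lemma 5, and always at most $2mn$.

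It remains to compare $\|P_{\Omega_0}H\|_1$ with $p\|H\|_1$. The set $\Omega_0$ is a Bernoulli sample of rate $p_0=(1-c)p$, and $D/(p_0mn)\to\theta/(1-c)<1$. Choose $c'>0$ with $\theta/(1-c)<\theta_*(c')$. Put each element of $\Omega_0$ in $\Omega''$ with probability $c'$, and otherwise in $\Omega'$. Given $\Omega'$, the set $\Omega''$ is a Bernoulli sample of its complement, of some rate $q\ge c'p_0$.

Symmetrization, followed by Lemma 3(d), gives
$$
\begin{aligned}
&\mathbb E\sup_{\mathcal B}\Big\{-\|P_{\Omega'}H\|_1+\frac12\sum_{e\notin\Omega'}\big(q-\mathbf 1_{e\in\Omega''}\big)|H_e|\Big\}\\
&\qquad\le\mathbb E\sup_{\mathcal B}\Big\{-\|P_{\Omega'}H\|_1+\sum_{e\in\Omega''}\epsilon_e|H_e|\Big\}
\le\mathbb E\sup_{\mathcal B}\Big\{-\|P_{\Omega'}H\|_1-\sum_{e\in\Omega''}\epsilon_eH_e\Big\}.
\end{aligned}
$$
The last expression in braces is $-\mathcal G(H)$ for the model with parameters $(p_0,c')$. By (9) for that model, the right side is $o(pmn)$. The supremum on the left is nonnegative, so Markov's inequality shows that w.h.p., for all $H\in\mathcal B$,
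$$\frac q2\sum_{e\notin\Omega'}|H_e|\le\|P_{\Omega_0}H\|_1+o(pmn).$$
Adding the entries in $\Omega'$ gives $\frac q2\|H\|_1\le2\|P_{\Omega_0}H\|_1+o(pmn)$. Combine this with (9) and use homogeneity. ∎

The error term in Lemma 6 dominates when $H$ is concentrated on few entries. The next theorem removes it.

**Theorem 3.** *Assume (7) and $\theta<\theta_*(c)$. There is a constant $\kappa>0$ such that w.h.p.*

$$\mathcal G(H)\ge\kappa\,p\,\|H\|_1\quad\text{for all }H\in T. \tag{10}$$

*On this event, $M$ is a sharp local minimizer of (2) for all outlier sizes, all $\lambda>0$ and all $0<v<\min\{\lambda/\sqrt{|\Omega|},\sigma_r(M)\}$.*

*Proof.* We may assume $\theta>0$. Otherwise, append random columns to $U$ and $V$ until $\theta$ is a small positive constant; this only enlarges $T$.

Let $\Lambda(H)$ be the minimum of $\Lambda(B,A)$ over all representations $H=BV^T+UA^T$. We claim that for some $\kappa>0$ and all large $n$, the events of Lemmas 5 and 6 imply $\mathcal G(H)\ge\kappa\,pmn\,\Lambda(H)$ on $T$. The theorem then follows from (8) and Lemma 1.

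If the claim fails, then along a subsequence there are outcomes in these events and matrices $H=BV^T+UA^T$ with

$$\Lambda(H)=\Lambda(B,A)=1,\qquad\mathcal G(H)\le o(pmn). \tag{11}$$

*Step 1: large rows and columns carry little mass.* Fix $K>1$. Let $\mathcal I=\{i:s_i>K\}$ and $\mathcal J=\{j:t_j>K\}$, so that $|\mathcal I|\le m/K$ and $|\mathcal J|\le n/K$. Let $B^1$ and $A^1$ keep only the rows in $\mathcal I$ and $\mathcal J$, respectively. Write
$$H=H^0+X+X',\qquad X=B^1V^T,\qquad X'=U(A^1)^T .$$
Then $\|H^0\|\le2K\sqrt{mn}$. We twice use the inequality
$$\ell(x+y,\omega)\ge\ell(x,\omega)+\ell(y,\omega)-2\min\{|x|,|y|\}.$$
It gives

$$\mathcal G(H)\ge\mathcal G(H^0)+\mathcal G(X)+\mathcal G(X')-2E_1-2E_2, \tag{12}$$

where
$$E_1=\sum_{e\in\Omega\cap(\mathcal I\times\mathcal J)}\min\{|X_e|,|X'_e|\},\qquad E_2=\sum_{\substack{(i,j)\in\Omega\\ i\in\mathcal I\text{ or }j\in\mathcal J}}|H^0_{ij}| .$$

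By Lemma 5(ii), every block $\mathcal I'\times\mathcal J'\subset\mathcal I\times\mathcal J$ contains at most $\frac\beta2(pn|\mathcal I'|+pm|\mathcal J'|)$ observations, where $\beta=1/K+o(1)$. So each such block has a row with at most $\beta pn$ observations or a column with at most $\beta pm$. Remove such rows and columns one at a time. This assigns every observation in $\mathcal I\times\mathcal J$ to its row or its column, within these limits.

By Lemma 5(i) and Cauchy–Schwarz, the sum of $|X_e|$ over the observations assigned to row $i$ is at most $C\sqrt\beta\,pn\,s_i$. The columns are treated with $X'$ in the same way. Hence $E_1\le C\sqrt\beta\,pmn$.

For $E_2$, let $d_j=|\Omega^j\cap\mathcal I|$. By Lemma 5(ii), $d_j=p|\mathcal I|+\xi_j$ with $\|\xi\|=o(pm\sqrt n)$. On the rows in $\mathcal I$ we have $H^0=U(A-A^1)^T$. By Lemma 5(i), these rows contribute to $E_2/(pmn)$ at most
$$\frac Cn\sum_{j\notin\mathcal J}t_j\sqrt{\frac{d_j}{pm}}\le\frac C{\sqrt K}+\frac{CK}n\sum_j\sqrt{\frac{|\xi_j|}{pm}}=\frac C{\sqrt K}+o(1).$$
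The columns in $\mathcal J$ satisfy the same bound.

Insert these estimates, Lemma 5(iv) and Lemma 6 into (12). With (11), we obtain

$$\kappa_1\frac{\|H^0\|_1}{mn}+\kappa_0\Lambda(B^1,A^1)\le\frac C{\sqrt K}+o(1), \tag{13}$$

where $C$ does not depend on $K$. Since $K$ is arbitrary, (8) and (13) have two consequences:

- $\|H\|_1=o(mn)$;
- any $o(m)$ rows of $B$ and any $o(n)$ rows of $A$ contribute $o(1)$ to $\Lambda(B,A)$.

*Step 2: $H$ is small on a large submatrix.* Put $\delta=(\|H\|_1/(mn))^{1/3}\to0$. Call an entry *large* if $|H_{ij}|>\delta$. There are at most $\delta^2mn$ large entries. Now let $\mathcal I$ be the set of rows with more than $\gamma n$ large entries, and $\mathcal J$ the set of columns with more than $\gamma m$. Then $|\mathcal I|=o(m)$ and $|\mathcal J|=o(n)$.

Let $\tilde H$ be $H$ with these rows and columns deleted. Let $P$ and $Q$ project onto the ranges of $\tilde U=U_{\mathcal I^c}$ and $\tilde V=V_{\mathcal J^c}$. By Lemma 5(iii), all singular values of $\tilde U$ and $\tilde V$ are at least $\sqrt\gamma$. For $x$ in the range of $U$ and $F\subset\mathcal I^c$ with $|F|\le\gamma m$, the same lemma gives
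$$\|x_F\|^2+\|x_{\mathcal I}\|^2\le\rho_U\|x\|^2,\qquad\text{hence}\qquad\|x_F\|^2\le\rho_U\|x_{\mathcal I^c}\|^2 .$$
Thus $\|Py\|^2\le\rho_U\|y\|^2$ whenever $y$ has at most $\gamma m$ nonzero entries. The analogous bound holds for $Q$.

Let $S$ keep the large entries of $\tilde H$. Since $\tilde H=\tilde HQ+P\tilde H(I-Q)$,
$$\|S\|^2=\langle SQ,\tilde HQ\rangle+\langle PS,\tilde H(I-Q)\rangle\le\sqrt{\rho_U+\rho_V}\;\|S\|\,\|\tilde H\| .$$
Therefore $\gamma\|\tilde H\|^2\le\|\tilde H-S\|^2\le\delta^2mn$.

*Step 3: a cheaper representation of $H$.* By Step 2, we can write $\tilde H=B'\tilde V^T+\tilde UA'^T$ with $\|B'\|,\|A'\|=o(\sqrt{mn})$. The pair $(B_{\mathcal I^c},A_{\mathcal J^c})$ also represents $\tilde H$. Since $\tilde U$ and $\tilde V$ have full column rank, there is $\Gamma\in\mathbb R^{r\times r}$ with
$$B_{\mathcal I^c}=B'+\tilde U\Gamma,\qquad A_{\mathcal J^c}=A'-\tilde V\Gamma^T .$$

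Fewer than $\gamma m$ rows of $U\Gamma$ have norm above $\|\Gamma\|/\sqrt{\gamma m}$. Together with the rows in $\mathcal I$, they carry squared norm at most $(1-\gamma)\|\Gamma\|^2$. Considering the remaining rows, we get
$$\gamma\sqrt{\gamma m}\,\|\Gamma\|\le\sum_{i\notin\mathcal I}\|(U\Gamma)_i\|\le(1+o(1))\,m\sqrt n .$$
Hence $\|\Gamma\|\le C\sqrt{mn}$.

The pair $(B-U\Gamma,\,A+V\Gamma^T)$ represents $H$. Its rows outside $\mathcal I$ and $\mathcal J$ contribute $o(1)$ to $\Lambda$ by (8). On $\mathcal I$ and $\mathcal J$, the matrices $B$ and $A$ contribute $o(1)$ by Step 1. There $U\Gamma$ and $V\Gamma^T$ contribute at most $C(\sqrt{|\mathcal I|/m}+\sqrt{|\mathcal J|/n})=o(1)$. Thus $\Lambda(H)=o(1)$, contradicting (11). ∎

Global optimality requires a restriction on the outlier sizes, because an outlier larger than $\lambda$ is absorbed by raising the rank by one. For small outliers the threshold is unchanged. The proof adapts two ideas from rigidity theory: generic preimages give the same tangent space [11], and rigidity in one more dimension implies global rigidity [16].

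**Theorem 4.** *In the Gaussian model, assume (7) and $\theta<\theta_*(c)$. Then w.h.p. there is $\lambda_0=\lambda_0(M,\Omega,\omega)>0$ such that $M$ is the unique global minimizer of both (1) and (2) whenever*
$$\|P_\Omega(Y-M)\|_1<\lambda\le\lambda_0,\qquad0<v<\lambda/\sqrt{|\Omega|}.$$

*Proof.* Append random columns $u_+$ and $v_+$ to $U$ and $V$, and let $T^+\supset T$ be the resulting tangent space. By Theorem 3 for rank $r+1$, w.h.p. (10) holds on $T^+$. In particular, $P_\Omega$ is injective on $T^+$.

Fix $\Omega$. Let $\mathcal V$ be the set of matrices of rank at most $r$. Let $\mathcal V^\circ$ consist of those $X$ of rank $r$ for which $P_\Omega$ is injective on the tangent space $T_X$. Consider the following subsets of $\mathbb R^\Omega$:

1. the image $P_\Omega(\mathcal V\setminus\mathcal V^\circ)$;
2. the points of $P_\Omega\mathcal V$ near which this set is not a $C^1$ manifold of dimension $D$;
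3. the limits of sequences $P_\Omega X_k$ with $X_k\in\mathcal V$ and $\|X_k\|\to\infty$.

Each is semialgebraic of dimension less than $D$, by standard dimension theory [4]. For the first two, use stratification. The third lies in a projection of the frontier of the $D$-dimensional set $\{(X/(1+\|X\|),P_\Omega X):X\in\mathcal V\}$.

The map $P_\Omega$ is an immersion on $\mathcal V^\circ$, and $M$ has a density on the rank-$r$ manifold. So almost surely on $\{M\in\mathcal V^\circ\}$, the point $P_\Omega M$ avoids all three sets.

Suppose that $X\in\mathcal V$ and $P_\Omega X=P_\Omega M$. Then $X\in\mathcal V^\circ$. Also $P_\Omega T_X=P_\Omega T$, since both equal the tangent space of $P_\Omega\mathcal V$ at this point. For $x$ in the row space of $X$, the matrix $u_+x^T$ belongs to $T_X\cap T^+$. It therefore agrees on $\Omega$ with an element of $T$, and by injectivity it belongs to $T$. Hence $x$ lies in the range of $V$. Thus $X-M\in T$, and injectivity gives $X=M$.

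By (10), $M$ has an open neighborhood $\mathcal O$ in $\mathcal V$, consisting of rank-$r$ matrices, on which $\mathcal G(X-M)>0$ for $X\ne M$. It does not depend on the outlier sizes. The uniqueness just proved and the exclusion of the third set give
$$a:=\inf_{X\in\mathcal V\setminus\mathcal O}\|P_\Omega(X-M)\|_1>0 .$$

Put $\lambda_0=a/(r+2)$. Since $f(M)<\lambda$, we have $\mathcal F_0(M)<(r+1)\lambda$. This excludes all matrices of rank above $r$. On $\mathcal V\setminus\mathcal O$ we have $f(X)\ge a-f(M)>(r+1)\lambda$. On $\mathcal O\setminus\{M\}$ we have $f(X)>f(M)$. So $M$ is the unique minimizer of (1). The assertion for (2) follows from (4) and $\mathcal F\le\mathcal F_0$. ∎

**Corollary 1.** *In the Gaussian model, assume (7). If $\theta<1$, then w.h.p. $M$ is the only matrix of rank at most $r$ with entries $P_\Omega M$. If $\theta>1$, then w.h.p. there are infinitely many.*

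*Proof.* If $\theta<1$, choose $c$ with $\theta<\theta_*(c)$ and use the uniqueness established above, which does not involve the outliers. If $\theta>1$, then $|\Omega|<D$ w.h.p., and generic fibers of $P_\Omega$ on $\mathcal V$ have positive dimension. ∎

**Remark 1.** Inequality (10) also controls a small dense perturbation $Y+\Delta$ of the data, such as the low-variance noise component in [31]. Minimize the perturbed objective (2) over a small ball around $M$. For sufficiently small $\Delta$, sharpness and (4) give an interior minimizer $\bar X$ of rank $r$. Since $f(\bar X)-f(M)\le2\|P_\Omega\Delta\|_1$, we obtain
$$\|\bar X-M\|_1\le\frac4{\kappa p}\|P_\Omega\Delta\|_1 .$$
Thus the mean absolute error is at most a dimension-free multiple of the mean absolute noise.

## 4 Numerical Values

Table 1 is computed from (3); no simulation is involved.

**Table 1.** The threshold and the number of observations needed per degree of freedom.

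| $c$ | $\to0$ | 0.05 | 0.1 | 0.2 | 0.5 |
|---|---|---|---|---|---|
| $\tau$ | $\infty$ | 1.40 | 1.14 | 0.86 | 0.44 |
| $\theta_*(c)$ | 1 | 0.796 | 0.671 | 0.489 | 0.169 |
| $1/\theta_*(c)$ | 1 | 1.26 | 1.49 | 2.05 | 5.9 |

The random experiments in [31] use $r=30$ and $c=0.1$. For $m=n=100,150,200$, the asymptotic formula $p=D/(mn\,\theta_*)$ gives critical sampling ratios $0.76$, $0.54$ and $0.41$.

## 5 Conclusions

The exact relaxation has the true matrix as a sharp local minimizer once the sample size exceeds $(1+\varepsilon)\,r(m+n-r)/\theta_*(c)$. Below the same threshold, no spectral penalty combined with the $\ell_1$ loss recovers a matrix with Gaussian factors exactly. In that regime, no method whose limits are lifted stationary points of (2) can converge to the true matrix.

The results concern the model, and we do not show that GIMSPG or another efficient algorithm attains the threshold. The neighborhood in Theorem 3 and the value $\lambda_0$ in Theorem 4 are not quantified. We also do not know whether the rank condition (7) is needed for recovery.

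## Appendix

The proof below uses the Gaussian covariance identity for normal approximation, as in Chatterjee [8].

**Lemma 7.** *Let $\Psi\in\mathbb R^{N\times N}$ be deterministic and symmetric, with $\|\Psi\|_4^4=o(N)$ and $\Psi^2=I+b\Psi$ for a constant $b$. Let $F:\mathbb R\times\mathbb R^2\to\mathbb R$ be odd and $C^2$, with bounded first and second derivatives. Assume $\mathbb EF^2=1$ and $\mathbb E\partial_yF=0$ under the standard Gaussian law. For a standard Gaussian input $(y^0,g)\in\mathbb R^{N\times3}$, define $y^{t+1}=\Psi F(y^t,g)$.*

*For each $t$, there is a centered Gaussian vector $(\bar y^0,\dots,\bar y^t)$ with unit variances, independent of a standard Gaussian $\bar g\in\mathbb R^2$, such that*

$$\mathbb E\,\bar y^{i+1}\bar y^{j+1}=\mathbb E\,F(\bar y^i,\bar g)F(\bar y^j,\bar g)\qquad(i,j<t), \tag{14}$$

*and*
$$\frac1N\sum_e\varphi(y_e^0,\dots,y_e^t,g_e)\to\mathbb E\varphi(\bar y^0,\dots,\bar y^t,\bar g)\quad\text{in probability}.$$
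*Here $\varphi$ is any measurable function of at most quadratic growth that is almost surely continuous at the limit.*

*Proof.* The quadratic relation bounds $\|\Psi\|_{\rm op}$. Each $y^t$ is an odd function of the input, with Lipschitz constant independent of $N$. Its coordinates are therefore centered and have bounded fourth moments.

Say that random vectors $X_e$ *converge typically* to $\bar X$ if, after deleting $o(N)$ indices, they converge in law along every sequence of remaining indices.

A *replica system* consists of a standard Gaussian $G\in\mathbb R^{N\times k}$ and finitely many inputs $GO_a$. Each $O_a\in\mathbb R^{k\times3}$ is a fixed matrix with orthonormal columns. Run the recursion on every input. Let $X_e^t$ list the row $G_e$ and the $e$th coordinates of all iterates at times $1,\dots,t$. We prove the following by induction on $t$.

**Claim.** For every replica system, $X_e^t$ converges typically to a centered Gaussian vector. In the limit, the iterates have unit variances and are independent of $G_e$.

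The case $t=0$ is trivial. Assume the claim at time $t$ for all replica systems.

*Step 1: alternating products have small entries.* Fix any system. Let $\mathcal D$ be the algebra of diagonal matrices $\Delta=\operatorname{diag}(\varphi(X_e^t))$, with $\varphi$ a fixed bounded Lipschitz function. Write $\bar\Delta$ for the mean of $\varphi$ under the limit law. Each such $\Delta$ is a $C$-Lipschitz function of $G$ in Frobenius norm, and $\sum_e|\mathbb E\Delta_{ee}-\bar\Delta|=o(N)$.

A *reduced word* is a product
$$W=\Psi\Delta_1\Psi\cdots\Delta_l\Psi,\qquad l\ge0,\quad\Delta_i\in\mathcal D,\quad\bar\Delta_i=0 .$$
We show, by induction on $l$, that

$$\mathbb E\|W\|_4^4=o(N). \tag{15}$$

For $l=0$ this is the hypothesis. For $l\ge1$, write $W=L_i\Delta_iR_i$, where $L_i$ and $R_i$ are shorter reduced words. The chain rule gives
$$\|\nabla W_{ee'}\|^2\le C\sum_i\sum_k(L_i)_{ek}^2(R_i)_{ke'}^2 .$$
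By Cauchy–Schwarz, any two matrices satisfy
$$\sum_{e,e'}\Big(\sum_kL_{ek}^2R_{ke'}^2\Big)^2\le\|R\|_{\rm op}^4\|L\|_4^4 .$$
Lemma 3(e) with $q=4$ now gives $\mathbb E\|W-\mathbb EW\|_4^4=o(N)$.

For the mean, put $Q=(\mathbb EW)^T$, a deterministic matrix of bounded spectral norm. Then
$$\|\mathbb EW\|^2=\mathbb E\operatorname{tr}(WQ)=\sum_e\mathbb E\big[(\Delta_1)_{ee}\,\xi_e\big],\qquad\xi_e=(R_1Q\Psi)_{ee}.$$
The $\xi_e$ are bounded, and they are deterministic if $l=1$. For $i\ge2$, write $R_1Q\Psi=L_i'\Delta_iR_i'$. Here $L_i'$ is a shorter reduced word and $R_i'$ has bounded spectral norm, so $\|R_i'\|_4^4\le CN$. By Lemma 3(e) with $q=2$,
$$\sum_e\operatorname{Var}\xi_e\le C\sum_{i\ge2}\mathbb E\sum_{e,k}(L_i')_{ek}^2(R_i')_{ke}^2\le C\sum_{i\ge2}\mathbb E\,\|L_i'\|_4^2\|R_i'\|_4^2=o(N).$$
Since $\sum_e|\mathbb E(\Delta_1)_{ee}|=o(N)$, it follows that $\|\mathbb EW\|^2=o(N)$. The entries of $\mathbb EW$ are bounded, so (15) follows.

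*Step 2: products of two words.* For reduced words $W,W'$ and any $\Delta\in\mathcal D$, there is a constant $a$ such that

$$\mathbb E\|W\Delta W'-aI\|_4^4=o(N). \tag{16}$$

Indeed, $W(\Delta-\bar\Delta I)W'$ is reduced, so it suffices to treat $WW'$. Write $W=W_1\Psi$ and $W'=\Psi W_1'$. Then
$$WW'=W_1W_1'+b\,W_1\Psi W_1' .$$
The last product is reduced. The product $W_1W_1'$ is the identity, or a reduced word multiplied on one side by a bounded diagonal matrix, or a shorter product of the form in (16). Induction on the total length proves (16).

*Step 3: the Gaussian limit at time $t+1$.* Fix a replica system and $s\in[0,1]$. The inputs $GO_a$ and $G^sO_a$ together form another replica system, to which Steps 1 and 2 apply.

The diagonal matrices formed from $\partial_yF$ at times up to $t$ have limiting mean zero, by the induction hypothesis. Hence the Jacobian of any iterate at times $1,\dots,t+1$, with respect to a column of $G$, is a finite sum of matrices $W\Delta$. In each term $W$ is reduced and $\Delta\in\mathcal D$.

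For the coordinates $X_\alpha,X_\beta$ of $X_e^{t+1}$, put
$$(K_e)_{\alpha\beta}=\int_0^1\langle\nabla X_\alpha(G^s),\nabla X_\beta(G)\rangle\,ds .$$
For two iterates, the integrand is a sum of $(e,e)$ entries of products as in (16). For an iterate and a coordinate of $G_e$, it is a sum of entries $(W\Delta)_{ee}$, which vanish on average by (15). For two coordinates of $G_e$, it is constant. By dominated convergence in $s$, there is a fixed matrix $K$ with
$$\frac1N\sum_e\mathbb E\|K_e-K\|\to0,$$
and the entries of $K$ between the iterates and $G_e$ are zero.

Fix a vector $x$ and put $S_e=\langle x,X_e^{t+1}\rangle$. Lemma 3(e) gives
$$\frac d{du}\,\mathbb E\exp(\mathrm iuS_e)=-u\,\mathbb E\big[(x^TK_ex)\exp(\mathrm iuS_e)\big].$$
Outside a set of $o(N)$ indices, $\mathbb E\|K_e-K\|\to0$ uniformly. For the remaining indices, integrating this equation gives $\mathbb E\exp(\mathrm iS_e)\to\exp(-x^TKx/2)$. This proves typical convergence to a Gaussian vector with the required independence.

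Within one replica, write $F^i=F(y^i,g)$. For $i,j\le t$,
$$\langle y^{i+1},y^{j+1}\rangle=\langle F^i,F^j\rangle+b\,\langle y^{i+1},F^j\rangle .$$
Divide by $N$, take expectations and pass to the limit, as the fourth moment bounds allow. The last term vanishes by Gaussian integration by parts, because $\bar y^{i+1}$ is independent of $\bar g$ and $\mathbb E\partial_yF=0$. This gives (14) and the unit variances, and completes the induction.

Finally, the empirical average of a bounded Lipschitz test function is an $O(N^{-1/2})$-Lipschitz function of the input. Its variance therefore tends to zero. By the claim, the empirical law converges weakly in probability. The fourth moment bounds extend this convergence to all test functions in the statement. ∎
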